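\documentclass[oneside,reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\cost{\operatorname{Cost}}
\newcommand\ad{\operatorname{ad}}
\newcommand\R{\mathbb{R}}
\newcommand\htx{\widehat{t}_X}
\newcommand\hty{\widehat{t}_Y}

\begin{document}

\title[Optimal rotations around two axes]
{A short proof of Billig's theorem on optimal rotations around two axes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rotation of a rigid body can be built in many ways from rotations around two fixed axes. Billig found a list of patterns that always contains a cheapest way, for any angle between the axes and any ratio of their costs. We give a short proof of his theorem. The main step, a bound on the number of control switches, is reduced to the fact that two plane triangles have positive area.
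\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the cheapest way to reorient a body that can be turned only around two of its axes, $X$ and $Y$. If the axes are perpendicular, Euler's angles represent any $g\in SO(3)$ in the form
\begin{equation}\label{Euler}
g=R(t_1Y)R(t_2X)R(t_3Y),
\end{equation}
where $R(v)$ is the rotation around the vector $v$ through the angle $|v|$. A longer product may have a smaller total angle, and to attain the minimum one must also allow both axes to work at once. Billig \cite{B} solved the resulting optimization problem. For perpendicular axes of equal cost his answer is the following.

\begin{theorem}\label{special}
Let $X,Y$ be orthonormal, and let a factor $R(aX+bY)$ cost $|a|+|b|$. Up to exchanging $X$ with $Y$ and changing their signs, every $g\in SO(3)$ has a cheapest decomposition of one of the forms
\begin{align*}
&R(t_1X)R(t_2Y)R(-t_3X), && t_1,t_3\le t_2\le\pi,\\
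&R(t_1X)R(t_2Y)R(-t_2X)R(-t_3Y), && t_1,t_3\le t_2\le\pi,\\
&R(t_1X)R(t_2(X+Y)/2)R(t_3C), && C\in\{X,Y\},\quad t_1,t_3\le\pi,\quad t_2\le\sqrt2\,\pi,
\end{align*}
where $t_1,t_2,t_3\ge0$.
\end{theorem}

The full result, Theorem \ref{main} below, allows any angle between the axes and any ratio of the costs. Our purpose is to give it a simpler proof.

The proof in \cite{B} reads the extremals of Pontryagin's Maximum Principle off ten phase diagrams, and then excludes those with too many factors. Its hardest part \cite[Propositions 4.3 and 4.4]{B} excludes five factors whose controls follow the cycle $X,Y,-X,-Y$. It requires a preliminary bound on the angles, the explicit solution to second order of a system of three equations, and a separate argument where the Jacobian of that system vanishes.

We replace this part with plane geometry. Seen from a frame fixed in space, the five suitably scaled axes end in one plane. The first three and the last three form two triangles, both containing the point of that plane nearest to the origin. The difference of the two sets of barycentric coordinates of this point tells us how to change the five times, and the cost then drops in proportion to a sum of two areas (Proposition \ref{above}). The values of the rotation angles never enter. We also dispense with the phase diagrams: the extremals are sorted by one conserved quantity, and one half-angle identity gives all their time parameters.

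Several ingredients come from earlier work. The set-up of the Maximum Principle is that of \cite{B}, and so are the ideas of reversing a half-turn and of moving factors across it, used in Lemma \ref{half} and Proposition \ref{equal}. Viewing the extremals as a motion along the polar of the control set is standard in sub-Finsler geometry; see Berestovskii and Zubareva \cite{BZ}, and Ardentov, Lokutsievskiy and Sachkov \cite{ALS}, whose study of extremals includes $SU(2)$. The quadratic form in Proposition \ref{above} is the second variation of Agrachev and Gamkrelidze \cite{AG}. Sigalotti \cite{S} used it to bound by five the number of arcs of short optimal trajectories near generic points of such systems in dimension three. That bound is sharp for the Heisenberg group \cite{BBLS}. Here the cyclic extremals require the bound four, at any length, and the two triangles that give it are our main contribution.

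Related problems for $SU(2)$ are treated by algebraic methods in \cite{B2} and \cite{AAHWC}. Li, Kumar, Darbha and Zhou \cite{LKDZ} study a vehicle on a sphere, which amounts to the case of equal costs, and obtain from phase portraits a list of 23 types of paths with at most six segments.

In Section 2 we state the theorem and settle the case when one axis is free of cost. Section 3 describes the extremals, and Section 4 bounds the number of their factors. From control theory we use only the existence of time-optimal controls and the Maximum Principle. No result of \cite{B} is assumed.

\section{The control problem and its optimal patterns}

Fix unit vectors $X,Y\in\R^3$ forming an angle $0<\alpha\le\pi/2$, and a number $0\le\kappa\le1$. Put
$$c=\cos\alpha,\qquad Z=X\times Y,\qquad \cost(aX+bY)=|a|+\kappa|b|.$$
We have $R(v)=\exp(\ad v)$, where $(\ad v)w=v\times w$.

A \emph{word} is a product $R(t_1C_1)\cdots R(t_nC_n)$ with $t_j\ge0$ and non-zero \emph{controls} $C_j$ in the $XY$-plane. Its cost is $\sum t_j\cost(C_j)$, and the \emph{angle} of its $j$-th factor is $t_j|C_j|$. Only the vectors $t_jC_j$ matter, so controls may be rescaled. When counting factors we omit the trivial ones and merge neighbours with the same control.

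\medskip
\noindent{\bf Problem 1.} Given $g\in SO(3)$, find a word of least cost with product $g$.
\medskip

Such a word is called \emph{optimal}. A \emph{subword} is obtained by keeping some consecutive factors and possibly decreasing the times of the first and the last of them. Subwords of optimal words are optimal. If $\kappa>0$, all angles in an optimal word are at most $\pi$, since a larger rotation can be made more cheaply around the same axis.

Set
$$W_\pm=(1\pm\kappa c)X-(c\pm\kappa)Y,$$
and label the sides and corners of a square as follows:
\begin{equation}\label{square}
\begin{array}{|ccc|}
\hline
-W_+&Y&W_-\\
-X&&X\\
-W_-&-Y&W_+\\
\hline
\end{array}
\end{equation}
The symmetries of the square permute the labels. Let $\nu$ be the central symmetry, which changes all signs, $\sigma$ the reflection exchanging $X$ and $Y$, and $\rho$ the reflection fixing $X$. For $\kappa>0$ let
$$\htx=\arccos\frac{c-\kappa}{c+\kappa},\qquad \hty=\arccos\frac{\kappa c-1}{\kappa c+1},$$
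or equivalently
\begin{equation}\label{hat}
\kappa\cot(\htx/2)=\cot(\hty/2)=\sqrt{c\kappa}.
\end{equation}

Each of the following \emph{patterns} includes its images under the group generated by the symmetries on its right. The parameters $t_X,\htx$ always stay with $\pm X$, and $t_Y,\hty$ with $\pm Y$.
$$
\begin{array}{rl@{\qquad}l}
\text{(I)}&R(t_XX)R(t_YY)R(-t_XX)R(-t_YY)&\nu,\sigma,\rho\\[2pt]
\text{(II)}&R(\pi X)R(tW_+)R(\pi X)&\nu,\sigma,\rho\\[2pt]
\text{(III)}&R(\pi X)R(tW_+)R(-\pi Y)&\nu,\sigma,\rho\\[2pt]
\text{(IV)}&R(\hty Y)R(\htx X)R(tW_+)R(\htx X)R(\hty Y)&\nu,\sigma\\[2pt]
\text{(V)}&R(\hty Y)R(\htx X)R(tW_+)R(-\hty Y)R(-\htx X)&\nu,\sigma\\[2pt]
\text{(VI)}&R(\pi Y)R(tW_-)R(\pi Y)&\nu,\sigma\\[2pt]
\text{(VII)}&R(\pi X)R(tW_-)R(\pi Y)&\nu,\sigma\\[2pt]
\text{(VIII)}&R(\pi Y)R(tX)R(\pi Y),\quad t\le2\htx&\nu\\[2pt]
\text{(IX)}&R(\pi Y)R(tW_+)R(\pi Y)&\nu,\rho\\[2pt]
\text{(X)}&R(\pi Y)R(tW_+)R(-\pi Y)&\nu,\rho
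\end{array}
$$
Here $t\ge0$, and in (I) we require $0<t_X,t_Y\le\pi$ and $\tan(t_X/2)=\kappa\tan(t_Y/2)$.

\begin{theorem}[{\cite[Theorems 2.1--2.4]{B}}]\label{main}
Every $g\in SO(3)$ has an optimal word which is a subword of one of the following patterns:
\begin{enumerate}
\item[(a)] {\rm(I), (II), (III)}, if $c=0<\kappa$;
\item[(b)] {\rm(I), (IV), (V), (VI), (VII)}, if $0<c<\kappa$;
\item[(c)] {\rm(I), (IV), (V), (VIII)}, if $0<\kappa\le c$;
\item[(d)] {\rm(IX), (X)}, if $\kappa=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite[Theorem 2.2]{B} the first factor of (V) is misprinted as $R(\htx Y)$. We give the pattern as it is derived in \cite[Proposition 4.7]{B}.
\end{remark}

Theorem \ref{special} is part (a) for $\kappa=1$, where $t_X=t_Y$ and $W_\pm=X\mp Y$. The bound $\sqrt2\,\pi$ says that the middle angle is at most $\pi$.

\begin{proof}[Proof of Theorem \ref{main}(d)]
Let $\theta$ be the angle between $Y$ and $gY$. A factor $R(aX+bY)$ moves $Y$ along the unit sphere by at most $|(aX+bY)\times Y|=|a|\sin\alpha$. By the triangle inequality, any word for $g$ costs at least $\theta/\sin\alpha$. The vector $W_+=W_-=X-cY$ is perpendicular to $Y$ and has length $\sin\alpha$ and cost $1$. Euler's decomposition \eqref{Euler} for this pair of axes reads $g=R(t_1Y)R(tW_+)R(t_3Y)$, with $|t_1|,|t_3|\le\pi$ and $t\sin\alpha=\theta$. It attains the bound.
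\end{proof}

From now on $\kappa>0$.

\section{The Maximum Principle}

Let $\Omega=\{aX+bY : |a|+\kappa|b|\le1\}$. If we scale the controls of a word to have cost $1$, it becomes a trajectory of the following problem, with duration equal to its cost.

\medskip
\noindent{\bf Problem 2.} Given $g\in SO(3)$, minimize $T$ over measurable $u:[0,T]\to\Omega$ such that the solution of $U'=U\ad u$, $U(0)=I$, satisfies $U(T)=g$.
\medskip

The vectors $X,Y$ generate the Lie algebra $(\R^3,\times)$, and $\Omega$ is compact, convex and symmetric. The theorems of Chow and Filippov and Pontryagin's Maximum Principle therefore give the following.

\begin{theorem}[see \cite{AS}, \cite{J}]\label{PMP}
Problem 2 has a solution for every $g$. For each solution with $T>0$ there are a non-zero vector $P\in\R^3$ and a constant $M\ge0$ such that $p(t)=U(t)^{-1}P$ satisfies
$$(p(t),u(t))=\max_{v\in\Omega}\,(p(t),v)=M\quad\text{for almost all }t.$$
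\end{theorem}

We may assume $g\ne I$. Note that $p'=p\times u$. If $M=0$, then $p$ is parallel to $Z$ and of constant length, hence constant. This forces $u=0$, which is impossible. So we normalize $M=1$.

Write $u=aX+bY$ and $s=(p,X)$, $q=(p,Y)$, $z=(p,Z)$. Since $X\times Z=cX-Y$ and $Y\times Z=X-cY$, the equation for $p$ becomes
\begin{equation}\label{ode}
s'=-bz,\qquad q'=az,\qquad z'=a(cs-q)+b(s-cq).
\end{equation}
It conserves the \emph{energy}
$$E=s^2-2csq+q^2+z^2.$$
The maximum condition says that $as+bq=\max(|s|,|q|/\kappa)=1$. Thus the point $m=(s,q)$ stays on the boundary of the rectangle $[-1,1]\times[-\kappa,\kappa]$, and almost everywhere
\begin{equation}\label{max}
\cost(u)=1,\qquad as=|a|,\qquad bq=\kappa|b|.
\end{equation}
By \eqref{ode} we have $sq'-qs'=z$, so $m$ moves counterclockwise while $z>0$ and clockwise while $z<0$. It can pause or turn back only where $z=0$. Changing the signs of $a,b,s,q$ preserves all these conditions; this is the symmetry $\nu$.

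An \emph{arc} is a maximal time interval during which $m$ lies on an open side of the rectangle. On the right side $u=X$ by \eqref{max}, and by \eqref{ode} the vector $(q-c,z)$ rotates uniformly around the origin. On the top side $u=Y/\kappa$, and the vector $(s-c\kappa,z)$ rotates uniformly. In both cases the angular speed is $|u|$, so this vector turns through the same angle as the body. The other two sides are obtained by $\nu$.

\begin{lemma}\label{word}
A solution of Problem 2 consists of finitely many arcs and pauses at corners. On each of them $u$ is a constant positive multiple of the label of that side or corner in \eqref{square}.
\end{lemma}

\begin{proof}
An arc containing neither $0$ nor $T$ starts at a corner, where $E$ determines $z$ up to sign, and lasts until $m$ is next at a corner. Its length is determined by the side and these initial data, so it has finitely many possible values. Hence there are finitely many arcs.

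During a pause at $(1,\mp\kappa)$ we have $z=0$. Since $(W_\pm,X)=1-c^2$ and $(W_\pm,Y)=\mp\kappa(1-c^2)$, this means that $p=W_\pm/(1-c^2)$. Now $p\times u=0$ and $(p,u)=1$ give $u=p/|p|^2$. The other two corners follow by $\nu$.
\end{proof}

Consequently optimal words exist, and they are exactly the solutions of Problem 2. In particular, everything above applies to every optimal word.

Put $E_\pm=1+\kappa^2\pm2c\kappa$. Then $z^2=E-E_+$ at the corners $\pm(1,-\kappa)$, which we call \emph{high}, and $z^2=E-E_-$ at the corners $\pm(1,\kappa)$.

\begin{lemma}\label{times}
Let $E\ge E_+$, put $z_\pm=\sqrt{E-E_\pm}$, and define $t_X,t_Y\in(0,\pi]$ by
\begin{equation}\label{cot}
\kappa\cot(t_X/2)=\cot(t_Y/2)=(z_++z_-)/2.
\end{equation}
Then $z\ne0$ on all arcs. An arc on a vertical (resp.\ horizontal) side has angle at most $t_X$ (resp.\ $t_Y$), with equality if it crosses the whole side. Moreover $t_X\le\htx$ and $t_Y\le\hty$, with equalities when $E=E_+$.
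\end{lemma}

\begin{proof}
The form $s^2-2csq+q^2$ is strictly convex and at most $E_+$ at the corners, so $z\ne0$ on the open sides. On the right side write $(q-c,|z|)=r(\sin\phi,\cos\phi)$, with $r$ constant and $|\phi|\le\pi/2$. Along an arc $\phi$ is monotone, and its change is the angle of the arc. The ends of the side correspond to values $\phi_0<\phi_1$, and
$$\cot\frac{\phi_1-\phi_0}2=\frac{r\cos\phi_0+r\cos\phi_1}{r\sin\phi_1-r\sin\phi_0}=\frac{z_++z_-}{2\kappa}.$$
For the top side the same computation applies, with the length $2$ in place of $2\kappa$. Finally $z_++z_-\ge\sqrt{E_+-E_-}=2\sqrt{c\kappa}$, with equality when $E=E_+$. Compare with \eqref{hat}.
\end{proof}

\section{Bounds on the number of factors}

Fix an optimal word for $g$, together with $P$ and $E$ as above. We treat the cases $E>E_+$, $E<E_+$ and $E=E_+$ in turn.

\begin{proposition}\label{above}
If $E>E_+$, the word is a subword of pattern {\rm(I)}.
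\end{proposition}

\begin{proof}
Here $z$ never vanishes, so $m$ goes around the rectangle in one direction without pauses. The controls $C_1,C_2,\dots$ follow the cycle $X,Y/\kappa,-X,-Y/\kappa$, forwards if $z>0$ and backwards if $z<0$. In particular
$$C_{i+2}=-C_i,\qquad C_i\times C_{i+1}=\operatorname{sign}(z)\,Z/\kappa.$$
By Lemma \ref{times} it is enough to show that there are at most four factors. Suppose that the word begins with $R(t_1C_1)\cdots R(t_5C_5)$, where all $t_i>0$.

\smallskip
\emph{Step 1: two triangles.} During the $i$-th factor the vector $A_i=U(t)C_i$ is constant. At the moment of the $i$-th switch the rotation $U(t)$ takes $p,C_i,C_{i+1}$ to $P,A_i,A_{i+1}$. Therefore
\begin{gather*}
(P,A_i)=1,\qquad |A_i|=|C_i|,\qquad (A_i,A_{i+1})=(C_i,C_{i+1}),\\
(P,A_i\times A_{i+1})=|z|/\kappa>0.
\end{gather*}
Let $B_i=A_i-P/|P|^2$ be the projection of $A_i$ to the plane $P^\perp$, which we orient by $P$. As $(P,B_i\times B_j)=(P,A_i\times A_j)$, the oriented angle $\beta_i$ from $B_i$ to $B_{i+1}$ lies in $(0,\pi)$. From $C_3=-C_1$ we get $|B_3|=|B_1|$ and
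$$|B_1||B_2|(\cos\beta_1+\cos\beta_2)=(B_1+B_3,B_2)=(C_1+C_3,C_2)-\frac2{|P|^2}<0.$$
Hence $\beta_1+\beta_2>\pi$, so the oriented angle from $B_3$ to $B_1$ lies in $(0,\pi)$ too. This puts the origin inside the triangle with vertices $B_1,B_2,B_3$. The same holds for $B_3,B_4,B_5$. Thus
$$\lambda_1B_1+\lambda_2B_2+\lambda_3B_3=0,\qquad \mu_3B_3+\mu_4B_4+\mu_5B_5=0,$$
with positive coefficients satisfying $\sum\lambda_i=\sum\mu_i=1$.

\smallskip
\emph{Step 2: a positive area.} Let $\tau=(\lambda_1,\lambda_2,\lambda_3-\mu_3,-\mu_4,-\mu_5)$. Then $\sum\tau_i=0$ and $\sum\tau_iB_i=0$, so $\sum\tau_iA_i=0$. The number
$$Q=\sum_{i<j}\tau_i\tau_j\,(P,A_i\times A_j)=\sum_{i<j}(P,\tau_iB_i\times\tau_jB_j)$$
is $2|P|$ times the signed area of the closed polygon with sides $\tau_iB_i$. It does not change if we split the third side into $\lambda_3B_3$ and $-\mu_3B_3$. The polygon then becomes two closed triangles, traversed one after the other. The terms involving both triangles sum to zero, and a triangle with sides $v_1,v_2,v_3$ contributes $(P,v_1\times v_2)$. Hence
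$$Q=\lambda_1\lambda_2\,(P,B_1\times B_2)+\mu_3\mu_4\,(P,B_3\times B_4)>0.$$

\smallskip
\emph{Step 3: a cheaper word.} Replace $t_i$ with $t_i+x_i$ for small $x\in\R^5$. This adds $\sum x_i$ to the cost. Since $hR(v)h^{-1}=R(hv)$ for $h\in SO(3)$, it multiplies $g$ on the left by $R(x_1A_1)\cdots R(x_5A_5)=R(F(x))$, where by the Campbell--Hausdorff formula
$$F(x)=\sum_ix_iA_i+\frac12\sum_{i<j}x_ix_j\,A_i\times A_j+O(|x|^3).$$
The points $A_1,A_2,A_3$ form a triangle in a plane that misses the origin, so they span $\R^3$. Thus $dF(0)$ is onto, and $\tau$ is in its kernel. The Implicit Function Theorem gives a curve $x(\varepsilon)=\varepsilon\tau+O(\varepsilon^2)$ on which $F=0$. Along this curve the product remains $g$, while the equation $(P,F)=0$ reads
$$\sum_ix_i(\varepsilon)=-\frac{\varepsilon^2}2\,Q+O(\varepsilon^3).$$
For small $\varepsilon\ne0$ the cost has decreased, a contradiction.
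\end{proof}

\begin{proposition}\label{below}
If $E<E_+$, the word is a subword of {\rm(II)} when $c=0$, of {\rm(VI)} or {\rm(VII)} when $0<c<\kappa$, and of {\rm(VIII)} when $\kappa\le c$.
\end{proposition}

\begin{proof}
If $c=0$, then $E_-=E_+$, so $m$ meets no corner and there is a single factor. Let $c>0$. As $m$ avoids the high corners, we may assume, using $\nu$, that it stays on the right and top sides and meets no corner other than $(1,\kappa)$.

Consider an arc on the top side that starts and ends at this corner. The point $(s,z)$ runs over the whole part of a circle lying in the half-plane $s<1$. The centre $(c\kappa,0)$ is in this half-plane, so the angle exceeds $\pi$, which is not optimal. Hence every arc on the top side contains the time $0$ or $T$.

If $c<\kappa$, the same holds on the right side, because the centre $(c,0)$ lies in the half-plane $q<\kappa$. The word is then $R(t_1C)R(tW_-)R(t_3C')$ with $C,C'\in\{X,Y\}$ and $t_1,t_3\in[0,\pi]$, as required.

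Let $\kappa\le c$. A pause at $(1,\kappa)$ needs $b\ge0$ by \eqref{max}, so it can occur only if $\kappa=c$, when $W_-$ is a positive multiple of $X$. Thus the word is $R(t_1Y)R(tX)R(t_3Y)$ with $t_1,t,t_3\in[0,\pi]$. If $\kappa=c$, then $2\htx=\pi$ and we are done. If $\kappa<c$, then during the middle factor $(q-c,z)$ stays in the half-plane $c-q\ge c-\kappa>0$, on a circle of radius $r=\sqrt{E-1+c^2}<c+\kappa$. So $t\le2\arccos\frac{c-\kappa}r<2\htx$.
\end{proof}

For the last case we use the fact that a \emph{half-turn}, a rotation through $\pi$, is its own inverse. The quaternion $(\cos\frac x2+X\sin\frac x2)(\cos\frac y2+Y\sin\frac y2)$ has real part $\cos\frac x2\cos\frac y2-c\sin\frac x2\sin\frac y2$, and it represents a half-turn when this is zero. Hence
\begin{equation}\label{flip}
R(xX)R(yY)=R(-yY)R(-xX)\qquad\text{if}\quad\cot(x/2)\cot(y/2)=c.
\end{equation}
The two sides have equal cost. By \eqref{hat}, the condition holds for $x=\htx$, $y=\hty$.

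\begin{lemma}\label{half}
{\rm(a)} Let $c=0$. If an optimal word for $g$ has a factor $R(\pm\pi X)$, then $g$ has an optimal word $R(\pi X)R(\pm tY)$ with $0\le t\le\pi$. The same is true with $X$ and $Y$ exchanged.

{\rm(b)} Let $c>0$. The words $R(\htx X)R(yY)$ with $y>\hty$ and $R(-\hty Y)R(-xX)$ with $x>\htx$ are not optimal.
\end{lemma}

\begin{proof}
(a) We have $R(\pi X)=R(-\pi X)$ and $R(\pi X)R(aX+bY)=R(aX-bY)R(\pi X)$. So the half-turn can be moved to any place in the word and given either sign, with no change in the product, the cost, or the coefficients $a$ of the other factors. If one of those had $a\ne0$, we could put the half-turn next to it with the opposite sign. By \eqref{max}, the continuous function $s$ of the new optimal word would jump between $1$ and $-1$. Hence all other factors are rotations around $Y$. Move the half-turn to the front and combine them. For $R(\pm\pi Y)$ use $q$ in place of $s$.

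(b) Passing to a subword of the first word, assume $\hty<y<\pi$. Then the condition in \eqref{flip} holds for some $0<x<\htx$, and our word has the same product and cost as
$$R((\htx-x)X)\,R(-yY)\,R(-xX).$$
Suppose this word is optimal. During its middle factor $m$ goes along the bottom side from the high corner $(1,-\kappa)$ to $(-1,-\kappa)$. Its energy is therefore at least $E_+>E_-$, so on this side $z$ can vanish only at the high corner. Thus the middle factor is a single crossing of the side, and Lemma \ref{times} gives $y\le\hty$, a contradiction.

In the same way the second word is replaced by $R(-(\hty-y)Y)R(xX)R(yY)$ with $0<y<\hty$. Its middle factor crosses the right side, which forces $x\le\htx$.
\end{proof}

\begin{proposition}\label{equal}
If $E=E_+$, then $g$ has an optimal word which is a subword of {\rm(II)} or {\rm(III)} when $c=0$, and of {\rm(IV)} or {\rm(V)} when $c>0$.
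\end{proposition}

\begin{proof}
Let $c=0$. By Lemma \ref{times}, an arc that starts and ends at corners has angle $\pi$. If there is such an arc, Lemma \ref{half}(a) yields a subword of (III) with $t=0$. Otherwise $m$ visits the corners at most once, possibly pausing. The word is then a subword of $R(\pi C)R(tW)R(\pi C')$, where $W$ labels a corner in \eqref{square} and $C,C'$ label sides adjacent to it. This is (II) if $C=C'$, and (III) otherwise.

Let $c>0$. Now $z$ vanishes exactly at the high corners. Away from them $m$ moves in one direction, along a \emph{passage} from one high corner to the other. By Lemma \ref{times} the passages are
\begin{align*}
\text{to }(1,-\kappa):&\quad R(\hty Y)R(\htx X)\quad\text{and}\quad R(-\htx X)R(-\hty Y),\\
\text{from }(1,-\kappa):&\quad R(\htx X)R(\hty Y)\quad\text{and}\quad R(-\hty Y)R(-\htx X).
\end{align*}
A passage to $(1,-\kappa)$, a pause $R(tW_+)$ and a passage from $(1,-\kappa)$ can be combined in four ways. These are precisely (IV), (V) and their images under $\nu\sigma$. So we are done if $m$ visits the high corners at most once.

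Otherwise we may assume, using $\nu$, that the word begins with
$$w\,R(tW_+)\,H\,R(-t'W_+),\qquad t,t'\ge0,$$
where $w$ is a final part of a passage to $(1,-\kappa)$ and $H$ is a complete passage from it. Along $H$ the vector $p$ changes from $W_+/(1-c^2)$ to its negative, while $Up$ is constant. Hence $H(-W_+)=W_+$, and at the same cost we may replace this beginning with
$$w\,R((t+t')W_+)\,H.$$
It remains to see that no factor follows. A further factor would leave the corner $(-1,\kappa)$, so its control would be $Y$ or $-X$. By \eqref{flip} the two passages from $(1,-\kappa)$ have the same product and cost, so we may take for $H$ the one that ends with this control. The resulting optimal word has a subword excluded by Lemma \ref{half}(b).
\end{proof}

Propositions \ref{above}, \ref{below} and \ref{equal} establish parts (a)--(c) of Theorem \ref{main}, and its proof is complete.

\begin{thebibliography}{99}

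\bibitem{AG} A.~A.~Agrachev and R.~V.~Gamkrelidze, \emph{Symplectic geometry for optimal control}, in: Nonlinear Controllability and Optimal Control, Dekker, New York, 1990, 263--277.

\bibitem{AS} A.~A.~Agrachev and Yu.~L.~Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, Berlin, 2004.

\bibitem{AAHWC} C.~D.~Aiello, M.~Allegra, B.~Hemmerling, X.~Wang and P.~Cappellaro, \emph{Algebraic synthesis of time-optimal unitaries in $SU(2)$ with alternating controls}, arXiv:1410.4975.

\bibitem{ALS} A.~A.~Ardentov, L.~V.~Lokutsievskiy and Yu.~L.~Sachkov, \emph{Extremals for a series of sub-Finsler problems with 2-dimensional control via convex trigonometry}, arXiv:2004.10194.

\bibitem{BBLS} D.~Barilari, U.~Boscain, E.~Le~Donne and M.~Sigalotti, \emph{Sub-Finsler structures from the time-optimal control viewpoint for some nilpotent distributions}, J. Dyn. Control Syst. {\bf 23} (2017), 547--575.

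\bibitem{BZ} V.~Berestovskii and I.~Zubareva, \emph{Extremals of a left-invariant sub-Finsler quasimetric on the Cartan group}, arXiv:2006.05317.

\bibitem{B2} Y.~Billig, \emph{Time-optimal decompositions in $SU(2)$}, arXiv:1205.3710.

\bibitem{B} Y.~Billig, \emph{Optimal attitude control with two rotation axes}, arXiv:1409.3102.

\bibitem{J} V.~Jurdjevic, \emph{Geometric Control Theory}, Cambridge University Press, 1997.

\bibitem{LKDZ} S.~Li, D.~P.~Kumar, S.~Darbha and Y.~Zhou, \emph{Time-optimal convexified Reeds--Shepp paths on a sphere}, arXiv:2504.00966.

\bibitem{S} M.~Sigalotti, \emph{Bounds on time-optimal concatenations of arcs for two-input driftless 3D systems}, arXiv:1911.10811.

\end{thebibliography}

\end{document}
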